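# Sparse Convex Optimization under Infinite-Variance Noise: Matching Polynomial-Time Rates for Moderate Effective Dimension, Assuming Hypergraphic Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradients have only a finite $p$-th moment, $p\in(1,2]$, the optimal Euclidean rate depends on an effective dimension, and Clipped SGD attains it. We ask whether the optimal rate remains efficiently attainable on the sparse domain $\mathbb X=\{x\in\mathbb R^d:\|x\|_2\le D,\ \|x\|_1\le\sqrt kD\}$. We assume that the stochastic gradient has $p$-th moment at most $\sigma_s^p$ along every vector of $\mathbb X/D$ and at most $\sigma_l^p$ in $\ell_\infty$ norm, and we write $d_{\rm eff}=\sigma_l^2/\sigma_s^2\ge1$.

With unlimited computation, the optimal expected error after $T\ge k$ queries is $\sigma_sD(k/T)^{1-1/p}$ up to a logarithm. We give a method with $O(d)$ operations per step whose rate has $k$ replaced by $\max\{k,\min\{\sqrt{kd_{\rm eff}},k^{2/p}\}\}$.

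Our main result is a matching lower bound against all randomized polynomial-time algorithms, assuming the hypergraphic planted clique conjecture. For $p<2$, $k<d_{\rm eff}\le k^{2/p}$, and sufficiently large $d,T$ polynomial in $k$, the quantity $\sqrt{kd_{\rm eff}}$ cannot be improved by any power of $k$. The hard objectives are linear, and the samples are i.i.d. and uncontaminated. The lower bound persists for $d_{\rm eff}\le k^{(6-p)/(2+p)}$ when moments are bounded in every direction. For $d_{\rm eff}>k^{2/p}$ we prove a polynomial gap under the same conjecture, but do not determine its exponent.

## 1 Introduction

Gradient noise in learning problems is often modeled by a finite $p$-th moment with $p\in(1,2]$. Liu (2026) showed that two moment bounds matter in this model: a directional bound $\sigma_s$ and a norm bound $\sigma_l$. In Euclidean geometry, the leading term of the optimal expected error is
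$$\sigma_sD\,(d_{\rm eff}/T)^{1-1/p},\qquad d_{\rm eff}=\sigma_l^2/\sigma_s^2 .$$
For $p<2$, the dimension enters with an exponent below the usual $1/2$. Clipped SGD attains this rate, so the improvement costs no extra computation.

In high dimension, one also wants to use structure in the solution. If it is approximately $k$-sparse, its sparsity should replace the dimension. This is possible with unlimited computation. With finite variance it is also possible efficiently, by treating coordinates separately. We show that with infinite variance it can be computationally hard, and we identify the best polynomial-time rate over a range of effective dimensions.

We measure $\sigma_l$ in $\ell_\infty$, as is usual for $\ell_1$-constrained problems, and $\sigma_s$ along feasible directions. Write a rate as $\sigma_sD(\mathsf d/T)^{1-1/p}$. The table gives $\mathsf d$ up to factors $k^{o(1)}$, for large $d,T$ polynomial in $k$. Lower bounds exceeding $k$ assume the hypergraphic planted clique conjecture.

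| Effective dimension | Unlimited computation | Polynomial time |
|---|---|---|
| $1\le d_{\rm eff}\le k$ | $k$ | $k$ |
| $k<d_{\rm eff}\le k^{2/p}$ | $k$ | $\sqrt{kd_{\rm eff}}$ |
| $d_{\rm eff}>k^{2/p}$ | $k$ | between $k^{1/2+1/p}$ and $\min\{\sqrt{kd_{\rm eff}},k^{2/p}\}$ |

The upper bounds hold for nonsmooth convex objectives and for noise that depends on the query. The lower bounds hold for linear objectives, which can be minimized over $\mathbb X$ in polynomial time once the mean gradient is known. They concern expected error and use neither outliers nor a demand for high confidence. The gap disappears at $p=2$.

The main technical step is a reduction that places large, rare spikes in a hidden block of the data without knowing where the block is. The spikes turn a planted clique instance into an i.i.d. sample that satisfies the moment assumptions and whose mean reveals the clique.

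### 1.1 Related Work

**Euclidean rates.** Cherapanamjeri et al. (2022) studied mean estimation under directional moments of order below two. Liu (2026) brought this assumption to optimization and proved the rate above. Zhang et al. (2026) obtained the sharp high-probability statistical terms, with unrestricted computation. These optimization bounds use the Euclidean norm of the noise, so their effective dimension can be of order $d$ even when the solution is sparse.

**Non-Euclidean rates.** Mirror descent under heavy tails goes back to Nemirovski and Yudin (1983); see also Vural et al. (2022). Under finite covariance, Aden-Ali et al. (2026) showed that coordinatewise median-of-means is minimax optimal in $\ell_\infty$ and related norms. For linear objectives on our domain, coordinatewise estimation with the scalar bounds of Bubeck et al. (2013) gives $\mathsf d=k^{p/(2(p-1))}$. Our bound $k^{2/p}$ is smaller for every $p<2$ and never exceeds $k^2$.

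**Computational lower bounds.** Berthet and Rigollet (2013) used planted clique to prove hardness of sparse PCA. For sparse mean estimation with contamination, Diakonikolas et al. (2017) proved statistical query lower bounds, and Brennan and Bresler (2020) gave reductions from variants of planted clique. Diakonikolas et al. (2022) gave algorithms for that problem under covariance and coordinatewise fourth-moment bounds. Hardness under contamination does not directly apply here, since an oracle must be unbiased and satisfy its moment bounds with every sample included.

Our reduction builds on the connection between planted cliques and restricted isometries (Koiran and Zouzias, 2014; Wang et al., 2016). It also uses Gaussianization of bits (Ma and Wu, 2015) and a version of the rotations of Brennan and Bresler (2020).

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_S$ for the indicator vector of $S$. The symbol $\nabla f(x)$ denotes a subgradient, and $\mathrm{Poi}(s)$ is the Poisson law with mean $s$.

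For integers $1\le k\le d$, we study
$$f_\star=f(x_\star)=\min_{x\in\mathbb X}f(x),\qquad \mathbb X=\{x\in\mathbb R^d:\|x\|\le D,\ \|x\|_1\le\sqrt kD\},$$
where $f:\mathbb R^d\to\mathbb R$ is convex. An algorithm makes $T$ queries in $\mathbb X$, receives a fresh stochastic gradient for each, and returns $\hat x\in\mathbb X$. Its error is $f(\hat x)-f_\star$.

**Assumption 1.** At every $x\in\mathbb X$, the stochastic gradient $g$ satisfies $\mathbb E g=\nabla f(x)$ and
$$\mathbb E|\langle v,g\rangle|^p\le(\sigma_sD)^p\quad\text{for all }v\in\mathbb X,\qquad \mathbb E\|g\|_\infty^p\le\sigma_l^p,$$
where $p\in(1,2]$ and $0<\sigma_s\le\sigma_l\le\infty$, with $\sigma_s$ finite. We set $d_{\rm eff}=\sigma_l^2/\sigma_s^2$.

**Assumption 2** (used only to strengthen lower bounds). In addition, $\mathbb E|\langle v,g\rangle|^p\le\sigma_s^p$ for every unit vector $v$.

**Remark 1.** These moments are uncentered. If $f$ is $G$-Lipschitz and the bounds hold for $g-\nabla f(x)$, then they hold for $g$ with $\sigma_s+G$ and $\sigma_l+G$. We do not separate the dependence on $G$.

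By rescaling, we take $D=\sigma_s=1$ in the algorithm and all proofs. Put $R=\sqrt k$ and $\|v\|_{\mathbb X}=\max\{\|v\|,\|v\|_1/R\}$. Then
$$\mathbb E|\langle v,g\rangle|^p\le\|v\|_{\mathbb X}^p\quad\text{for all }v\in\mathbb R^d.\tag{1}$$
We will use the following inclusion (Plan and Vershynin, 2013, Lemma 3.1):
$$\mathbb X\subseteq2\,\mathrm{conv}\{v:\|v\|\le1,\ v\text{ is }k\text{-sparse}\}.\tag{2}$$

Let $\mathcal G_r(m)$ be the $r$-uniform hypergraph on $m$ vertices in which each hyperedge is present independently with probability $1/2$. Let $\mathcal G_r(m,\kappa_0)$ be obtained by adding all hyperedges inside a uniformly random set of $\kappa_0$ vertices. We use the following conjecture, stated by Luo and Zhang (2020), with randomized tests allowed.

**Conjecture 1 (Hypergraphic planted clique).** Fix $r\ge3$ and $\gamma>0$, and let $\kappa_0\le m^{1/2-\gamma}$. For every polynomial-time test between $\mathcal G_r(m)$ and $\mathcal G_r(m,\kappa_0)$, the sum of the two error probabilities has limit inferior greater than $1/2$.

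As is customary, we describe algorithms and reductions with exact arithmetic and sampling. See Ma and Wu (2015) for the discretization of such reductions.

## 3 Filtered Mirror Descent

Define
$$d_\star=\max\{k,\min\{\sqrt{kd_{\rm eff}},k^{2/p}\}\},\qquad q=\frac{d_\star\ln(2d)}T,\qquad\lambda=q^{-1/p},\qquad\tau=\frac{d_\star\lambda}R.$$
For a probability vector $z$, let
$$\Psi_z(g)=\sum_iz_i\psi(g_i),\qquad\psi(a)=\min\{a^2,R|a|\}.$$

**Algorithm 1 (Filtered Mirror Descent).** Start with $u_1=v_1=0\in\mathbb R^d$. For $t=1,\dots,T$:

1. Compute
$$w_{t,i}=\frac{\cosh u_{t,i}}{\sum_j\cosh u_{t,j}},\qquad y_{t,i}=\frac{R\sinh u_{t,i}}{\sum_j\cosh u_{t,j}},\qquad z_{t,i}=\frac{e^{v_{t,i}}}{\sum_je^{v_{t,j}}}.$$
2. Query $x_t=y_t/\max\{1,\|y_t\|\}$ and receive $g_t$. Set $n_t=x_t\mathbb 1[\|y_t\|>1]$.
3. Set $h_t=1$ if $\Psi_{w_t}(g_t/\lambda)\le1$, $\Psi_{z_t}(g_t/\lambda)\le1$ and $\|g_t\|_\infty\le\sigma_l\lambda$. Otherwise set $h_t=0$.
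4. Set $\hat g_{t,i}=h_tg_{t,i}\mathbb 1[|g_{t,i}|\le\tau]$ and $r_{t,i}=(|\hat g_{t,i}|-R\lambda)_+$.
5. Update $u_{t+1}=u_t-(\hat g_t+n_t)/(2\tau)$ and $v_{t+1}=v_t+r_t/\tau$.

Return $\hat x=T^{-1}\sum_tx_t$.

The update of $u_t$ is exponentiated gradient descent (Kivinen and Warmuth, 1997). The vector $n_t$ enforces the Euclidean constraint through a penalty, as in Cutkosky and Orabona (2018). The weights $z_t$ concentrate on coordinates that are repeatedly large, so that samples with many such entries are discarded whole. Multiplicative weights have been used for filtering in robust estimation, for example by Hopkins et al. (2020).

## 4 In-Expectation Rates

### 4.1 Polynomial Time

**Theorem 1.** Under Assumption 1, Algorithm 1 uses $O(d)$ operations per step and guarantees, for every $T$,
$$\mathbb E[f(\hat x)-f_\star]\le146\,\sigma_sD\left(\frac{d_\star\ln(2d)}T\right)^{1-1/p}.$$

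The theorem allows $\sigma_l=\infty$, in which case $d_\star=k^{2/p}$. If $p=2$ or $d_{\rm eff}\le k$, then $d_\star=k$.

### 4.2 Unlimited Computation

The next theorem is the statistical benchmark. Its proof uses standard arguments.

**Theorem 2.** Under Assumption 1, some algorithm has expected error
$$O\left(\sigma_sD\left(\frac{k\ln(ed/k)}T\right)^{1-1/p}\right).$$
For $T\ge k$, every algorithm has expected error at least $\frac1{32}\sigma_sD(k/T)^{1-1/p}$ on some instance satisfying Assumptions 1 and 2.

## 5 Proof Sketch and New Insights

**Two kinds of clipping.** Discarding a whole gradient with probability $q$ creates bias at most $q^{1-1/p}$ in every feasible direction. This is the Hölder argument of Liu (2026). Truncating coordinates separately has no such guarantee, because it can destroy cancellations within a sample. Algorithm 1 controls the extra bias through the following estimate.

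**Lemma 1.** Under (1), for every probability vector $z$ and every $\lambda>0$,
$$\mathbb E\min\{1,\Psi_z(g/\lambda)\}\le16\lambda^{-p}.$$

**Hiding the mean.** The hard instance exploits these cancellations. Take a $k\times d$ matrix of random signs containing a hidden all-ones block with about $\sqrt k$ rows and a set $S$ of about $k$ columns. Sample a row, center it, and negate it. The result has mean zero. In direction $\mathbf 1_S/\sqrt k$, however, it is about $-\sqrt k$ with probability about $k^{-1/2}$, which violates (1).

Now add independent spikes of height $\rho$ and rate $1/\rho$ inside the block. They cancel the large negative value and move the mean to about $\mathbf 1_S/\sqrt k$. Their own contribution to the directional moment is at most about $k^{-1/2}\rho^{p/2}$. This is bounded when $\rho\le k^{1/p}$.

Each coordinate of $S$ receives a spike once in about $\sqrt k\rho$ samples. Since $d_{\rm eff}\approx\rho^2$, this is the threshold $\sqrt{kd_{\rm eff}}$. It can exceed $k$ only when $p<2$.

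**Placing the spikes.** The reduction does not know the block, so it reverses the order of the construction. It first places very rare spikes throughout a much larger matrix. It then uses each column's spike locations to choose which hyperedges supply that column's signs. A column joins the block only if all its spike locations belong to the clique. Suitable selection probabilities give the selected columns the required spike rate and barely change the law of the others.

## 6 Lower Bounds

A polynomial-time algorithm is a randomized algorithm whose running time is polynomial in $d$ and $T$.

**Theorem 3.** Assume Conjecture 1. Fix $p\in(1,2)$ and exponents $a,b,c$ with
$$1<a<\min\left\{\frac{1+b}2,\ \frac12+\frac1p,\ c\right\}.$$
There is a constant $C$ with the following property. Consider linear objectives under Assumption 1 with
$$D=\sigma_s=1,\qquad d_{\rm eff}=k^b,\qquad T=\lceil k^c\rceil,\qquad k\le d\le k^C.$$

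**(i)** No polynomial-time algorithm has expected error at most $(k^a/T)^{1-1/p}$ on all these instances for all sufficiently large $k$.

**(ii)** If also $a<4/(p+2)$, the same holds when the instances must satisfy Assumption 2.

Theorems 1–3 determine the exponent in the following range.

**Corollary 1.** Assume Conjecture 1. Let $p\in(1,2)$, $0\le b\le2/p$, $a_\star=\max\{1,(1+b)/2\}$ and $c>a_\star$. Take $d_{\rm eff}=k^b$, $T=\lceil k^c\rceil$ and $k\to\infty$. Under Assumption 1, expected error $\sigma_sD(k^a/T)^{1-1/p}$ is attainable in polynomial time for every polynomial bound on $d$ if $a>a_\star$. It is unattainable for some polynomial bound on $d$ if $a<a_\star$. Under both assumptions, the same conclusion holds for $0\le b\le(6-p)/(2+p)$.

**Remark 2.** The hard oracles return i.i.d. vectors with a $k$-sparse mean. An estimate of that mean with Euclidean error $\epsilon$ yields optimization error at most $2D\epsilon$. Theorem 3 therefore also applies to sparse mean estimation.

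## 7 Conclusion and Future Work

Under Conjecture 1, infinite variance separates the oracle complexity of sparse convex optimization from what can be achieved in polynomial time. For $1\le d_{\rm eff}\le k^{2/p}$, a method with linear cost per step has the best polynomial-time exponent. Two questions remain open.

**Large effective dimension.** Without a norm moment bound, our results place the polynomial-time value of $\mathsf d$ between $k^{1/2+1/p}$ and $k^{2/p}$. We do not claim that either endpoint is sharp.

**Ordinary planted clique.** The reduction uses hypergraphs of large constant order to make a column's signs independent of its spike locations. We do not know how to obtain this independence from graphs.

## Appendix A. Proofs of the In-Expectation Rates

### A.1 Proof of Lemma 1

Fix $a\in\mathbb R^d$ and draw $I_1,\dots,I_k$ independently from $z$. Put $Y_l=a_{I_l}^2/k$, $Q=\sum_lY_l$ and $\phi(y)=\min\{y,\sqrt y\}$. Then $\Psi_z(a)=k\,\mathbb E\phi(Y_1)$. We claim that
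$$\min\{1,\Psi_z(a)\}\le4\,\mathbb E\phi(Q).\tag{3}$$

This is immediate if $\mathbb E\phi(Q)\ge1/4$. Otherwise, Markov's inequality gives $\Pr[Q>1/2]\le1/2$. Writing $Q_{<l}=\sum_{j<l}Y_j$, we have
$$\sum_l\phi(Y_l)\,\mathbb 1[Q_{<l}\le1/2]\le2\phi(Q).$$
Indeed, let $l_\star$ be the last index whose indicator is one. The earlier terms sum to $Q_{<l_\star}\le\phi(Q)$, and the last term is also at most $\phi(Q)$. Since $Y_l$ is independent of $Q_{<l}$, taking expectations gives $\Psi_z(a)/2\le2\mathbb E\phi(Q)$. This proves (3).

Let $V=k^{-1/2}\sum_l\epsilon_le_{I_l}$, where the $\epsilon_l$ are independent uniform signs and the $e_i$ are coordinate vectors. Khintchine's inequality gives $\sqrt Q\le\sqrt2\,\mathbb E_\epsilon|\langle V,a\rangle|$. Hence
$$\phi(Q)\le Q^{p/2}\le2\,\mathbb E_\epsilon|\langle V,a\rangle|^p.$$
Also $\|V\|_1\le R$ and $\mathbb E\|V\|^2=1$, so $\mathbb E\|V\|_{\mathbb X}^p\le2$. Substitute $a=g/\lambda$ in (3), take expectations, and use (1). ∎

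### A.2 Proof of Theorem 1

Let $\varepsilon=q\lambda=q^{1-1/p}$. Every feasible point has error at most $2$ by (1), so we may assume $q\le1$. Then
$$\tau\ge R\lambda\ge1,\qquad\frac{R\tau\ln(2d)}T=\varepsilon,\qquad\frac R\tau\le\frac1\lambda\le\varepsilon.$$
Since $|y_{t,i}|\le Rw_{t,i}$, every $x_t$ is feasible. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history before $g_t$ is drawn. Lemma 1 and Markov's inequality give
$$\Pr\nolimits_t[h_t=0]\le33q,\qquad\mathbb E_t[h_t\Psi_z(g_t/\lambda)]\le16q\quad\text{for }z\in\{w_t,z_t\}.\tag{4}$$
The definitions also imply
$$\hat g_{t,i}^2\le\frac{\lambda\tau}Rh_t\psi(g_{t,i}/\lambda),\qquad r_{t,i}\le\frac\lambda Rh_t\psi(g_{t,i}/\lambda).\tag{5}$$

**Regret.** Put $\ell_t=\hat g_t+n_t$, so that $\|\ell_t\|_\infty\le2\tau$. Let $\Phi_t=\ln\sum_i\cosh u_{t,i}$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ yields
$$\Phi_{t+1}-\Phi_t\le-\frac{\langle\ell_t,y_t\rangle}{2R\tau}+\frac1{4\tau^2}\sum_iw_{t,i}\ell_{t,i}^2.$$
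We have $\Phi_1=\ln d$ and $\Phi_{T+1}\ge\langle u_{T+1},x_\star\rangle/R-\ln2$. Summing and applying (4)–(5) gives
$$\frac1T\sum_t\mathbb E\langle\ell_t,y_t-x_\star\rangle\le2\varepsilon+\frac R{2\tau}\left(\frac{32q\lambda\tau}R+2\right)\le19\varepsilon.\tag{6}$$

**The filter.** Since $r_{t,i}/\tau\in[0,1]$ and $e^a\le1+2a$ on this interval, the potential $\ln\sum_ie^{v_{t,i}}$ gives
$$\max_i\sum_tr_{t,i}\le\tau\ln d+2\sum_t\langle z_t,r_t\rangle.$$
Choose a probability vector $w^\star$ with $w_i^\star\ge|x_{\star,i}|/R$. By (4)–(5), both $\mathbb E_t\langle w_t,r_t\rangle$ and $\mathbb E_t\langle z_t,r_t\rangle$ are at most $16\varepsilon/R$. Therefore
$$\frac RT\sum_t\mathbb E\langle w_t+w^\star,r_t\rangle\le16\varepsilon+33\varepsilon=49\varepsilon.\tag{7}$$

**Bias.** Fix $t$ and set $\omega=(w_t+w^\star)/2$, so that $|y_{t,i}-x_{\star,i}|\le2R\omega_i$. We define an event $E$ in two cases.

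- If $\tau\ge\sigma_l\lambda$, let $E$ be the sure event.
- Otherwise $d_\star=k^{2/p}$. Put $\lambda'=k^{1/p}\lambda$ and $E=\{\Psi_\omega(g_t/\lambda')\le1\}$.

In both cases $\Pr_t[E^c]\le16q/k$. With $g_{t,i}^>=g_{t,i}\mathbb 1[|g_{t,i}|>\tau]$, decompose
$$\hat g_t=h_t\mathbb 1_Eg_t-h_t\mathbb 1_Eg_t^>+\mathbb 1_{E^c}\hat g_t.\tag{8}$$

For the first term, let $m_t=\mathbb E_t[h_t\mathbb 1_Eg_t]$. The factor $h_t\mathbb 1_E$ vanishes with probability at most $49q$. Hölder's inequality and (1) give
$$|\langle m_t-\nabla f(x_t),x_t-x_\star\rangle|\le2(49q)^{1-1/p}\le14\varepsilon.$$
Put $\delta_t=(\|y_t\|-1)_+$. Then $y_t-x_t=\delta_tx_t$, $|\langle m_t,x_t\rangle|\le1$ and $\langle n_t,y_t-x_\star\rangle\ge\delta_t$. By convexity,
$$f(x_t)-f_\star\le\langle m_t+n_t,y_t-x_\star\rangle+14\varepsilon.\tag{9}$$

The second term of (8) vanishes in the first case. In the second case, $\tau/\lambda'=k^{1/p-1/2}\le R$, so
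$$|g_{t,i}^>|\le\frac{\lambda'^2}\tau\psi(g_{t,i}/\lambda')=R\lambda\,\psi(g_{t,i}/\lambda').$$
Lemma 1 then gives
$$|\mathbb E_t\langle h_t\mathbb 1_Eg_t^>,y_t-x_\star\rangle|\le2R\cdot R\lambda\cdot16q/k=32\varepsilon.$$

For the third term, $|\hat g_{t,i}|\le R\lambda+r_{t,i}$ gives
$$|\mathbb E_t\langle\mathbb 1_{E^c}\hat g_t,y_t-x_\star\rangle|\le32\varepsilon+R\,\mathbb E_t\langle w_t+w^\star,r_t\rangle.$$

Substitute these estimates into (9), average over $t$, and use (6)–(7). By convexity, the expected error is at most $(19+14+32+32+49)\varepsilon=146\varepsilon$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $\mathcal V$ be the union, over all supports of size $k$, of $1/2$-nets of the corresponding unit spheres. We may take $2\le|\mathcal V|\le\binom dk5^k$. By (2), $\mathbb X\subseteq4\,\mathrm{conv}\,\mathcal V$. We may assume $T\ge\ln|\mathcal V|$, and we set $\lambda=(T/\ln|\mathcal V|)^{1/p}$.

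Maintain exponential weights $\omega_t$ on $\mathcal V$ with stepsize $1/\lambda$. Set $y_t=4\sum_v\omega_{t,v}v$ and query $x_t=y_t/\max\{1,\|y_t\|_{\mathbb X}\}$. Let $n_t$ be a subgradient of $\|\cdot\|_{\mathbb X}$ at $y_t$ if $y_t\notin\mathbb X$, and zero otherwise. The loss of $v$ is $\langle g_t+n_t,v\rangle$ clipped to $[-\lambda,\lambda]$.

As in (9), $f(x_t)-f_\star\le\langle\nabla f(x_t)+n_t,y_t-x_\star\rangle$. Each unclipped loss has $p$-th moment at most $4$. Its clipped version therefore has bias at most $4\lambda^{1-p}$ and second moment at most $4\lambda^{2-p}$. The second-order regret bound for exponential weights shows that the average iterate has expected error at most
$$4\left(\frac{\lambda\ln|\mathcal V|}T+12\lambda^{1-p}\right)=52\left(\frac{\ln|\mathcal V|}T\right)^{1-1/p}.$$

**Lower bound.** Draw $\beta$ uniformly from $\{\pm1\}^k$. Let $Y$ have independent sign coordinates with means $\beta_i/(8\sqrt k)$, padded with zeros. The oracle returns $-\frac12q^{-1/p}Y$ with probability $q=k/T$, and zero otherwise. Both assumptions hold, and
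$$f(x)=-q^{1-1/p}\langle\beta,x\rangle/(16\sqrt k).$$

Flipping one $\beta_i$ changes the law of the $T$ replies by KL divergence at most $3/64$, hence by total variation at most $1/4$. The posterior mean of $\beta$ thus has expected squared norm at most $k/4$. Consequently $\mathbb E\langle\beta,\hat x\rangle\le\sqrt k/2$, while the maximum over $\mathbb X$ is $\sqrt k$. ∎

## Appendix B. Proof of the Computational Lower Bounds

We treat both parts of Theorem 3 together. Suppose an algorithm has the stated guarantee. We use it to contradict Conjecture 1. All asymptotics are as $k\to\infty$, and "with high probability" means probability $1-o(1)$.

### B.1 Parameters

Choose $\bar a>a$ that still satisfies the strict inequalities imposed on $a$. Then choose $\gamma\in(0,1/10]$ such that
$$\gamma<(\bar a-a)(1-1/p),\qquad\bar a+\gamma<(1+b)/2.\tag{10}$$
In part (ii), also require
$$\bar a(2+p)/4+2\gamma<1.\tag{11}$$

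Set $N=\lceil k^{\bar a}\rceil$. Let $n=k$ in part (i) and $n=N$ in part (ii). In both cases $k\le n\le k^{4/3}$ for large $k$. Define
$$s=k^{-\gamma},\qquad s_0=k^{-3},\qquad J=\lceil2/\gamma\rceil,\qquad r_0=15J+9,$$
$$r=r_0+J+2,\qquad d=\binom n{r_0},\qquad\kappa_0=\lceil\sqrt n\,k^{-\gamma}\rceil.$$
Thus $k\le d\le k^{2r_0}$ and $k^{0.4}\le\kappa_0\le k^{2/3}$.

The input is an $r$-uniform hypergraph on $m=2n+(J+1)^2$ vertices, possibly containing a planted clique $K_0$ of size $\kappa_0$. Since $\kappa_0\le m^{1/2-\gamma/2}$ for large $k$, Conjecture 1 applies.

The reduction tries every ordered tuple $Z$ of $(J+1)^2$ distinct vertices. It splits the remaining vertices, in a fixed order, into sets $U,W$ of size $n$. It also tries all integers $\kappa,\kappa'\in[\kappa_0/3,\kappa_0]$. This gives polynomially many runs.

In the planted case, we analyze a run in which $Z$ is a uniformly random tuple from $K_0$. Put $K=K_0\cap U$ and $K'=K_0\cap W$. With high probability their sizes lie in $[\kappa_0/3,\kappa_0]$. We condition on $K_0,Z$ with this property and take the run with $\kappa=|K|$ and $\kappa'=|K'|$.

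### B.2 Marked Columns

Identify the $d$ coordinates with the $r_0$-subsets of $W$. Call the subset $\Lambda_i$ the *label* of coordinate $i$. Set
$$M=\binom{\kappa'}{r_0},\qquad\alpha_j=\frac k{2M}\left(\frac{2sn}{s_0\kappa}\right)^j\quad(0\le j\le J).$$
For large $k$, the ratio in parentheses lies in $[1,k^5]$, and $M\ge k^{r_0/3}=k^{5J+3}$. Hence
$$\alpha_j\le\alpha_J\le k^{-2}.\tag{12}$$

For each coordinate $i$, independently perform the following steps.

1. Draw $j_i\sim\mathrm{Poi}(s_0)$ independent *marks*, each uniform on $U\times\{\pm1\}$. Let $A_i$ be the set of their vertices.
2. If $j_i\le J$ and all marks have sign $+1$, declare $i$ *linked* with probability $\alpha_{j_i}$. In all other cases it is unlinked.
3. If $i$ is unlinked, fill the column $(\chi_{ui})_{u\in U}$ with fresh uniform signs. If it is linked, set $\chi_{ui}=1$ when the hyperedge $e(i,u)$ is present, and $\chi_{ui}=-1$ otherwise.

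To define $e(i,u)$, divide $Z$ into blocks $Z_0,\dots,Z_J$ of size $J+1$. Start with $\Lambda_i\cup A_i\cup\{u\}$ and complete it to size $r$ using the first vertices of one block. Use $Z_0$ if $u\notin A_i$, and $Z_j$ if $u$ is the $j$-th element of $A_i$. Between $1$ and $J+1$ vertices are needed.

These hyperedges are distinct. The intersection with $W$ determines $i$, and the remaining vertices then determine $u$.

Let $S$ be the set of linked coordinates with $\Lambda_i\cup A_i\subseteq K_0$.

**Lemma 2.** With high probability, $k/4\le|S|\le k$, and every vertex of $K'$ lies in at most $r_0k/\kappa'$ labels of $S$. Conditionally on any $S$ of size at most $k$, the signs and marks are within total variation $o(1)$ of the following law.

- The entries $\chi_{ui}$ equal $1$ on $K\times S$ and are independent uniform signs elsewhere.
- Independently of $\chi$ and across coordinates, each $i\in S$ has $\mathrm{Poi}(s)$ uniform marks on $K\times\{+1\}$. Each $i\notin S$ has $\mathrm{Poi}(s_0)$ uniform marks on $U\times\{\pm1\}$.

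*Proof.* For a label contained in $K'$ and $j\le J$,
$$\Pr[i\in S,\ j_i=j]=e^{-s_0}\frac{s_0^j}{j!}\left(\frac\kappa{2n}\right)^j\alpha_j=\frac k{2M}e^{-s_0}\frac{s^j}{j!}.\tag{13}$$
Thus these $M$ labels enter $S$ independently with probability $\pi_0=(1+o(1))k/(2M)$. The first two assertions follow from Chernoff's bound, since $k/\kappa'\ge k^{1/3}$.

Condition on $S$ and all marks and linking decisions. The hyperedge $e(i,u)$ of a linked column lies inside $K_0$ exactly when $i\in S$ and $u\in K$. Since the hyperedges are distinct, $\chi$ has exactly the stated law. In particular, it is independent of the marks given $S$.

Given $S$, the marks remain independent across coordinates. There are three cases.

If $i\in S$, then (13) gives the stated law conditioned on having at most $J$ marks. The total variation error over these coordinates is at most $ks^{J+1}=o(1)$.

If $\Lambda_i\not\subseteq K'$, the marks have their original law.

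For each remaining coordinate, the density relative to the original law is $(1-H)/(1-\pi_0)$. Here $H$ is the probability of entering $S$ given the marks, so $0\le H\le\alpha_J$ and $\mathbb EH=\pi_0$. The $\chi^2$ divergence is therefore at most $2\alpha_J\pi_0$. The total KL divergence over these coordinates is at most $2M\pi_0\alpha_J=o(1)$, by (12). Pinsker's inequality finishes the proof. ∎

From now on we work under the law in Lemma 2, at a cost of $o(1)$ in probability.

### B.3 From Marks to Spikes

Independently draw a matrix $B\in\{0,1\}^{N\times U}$ with i.i.d. rows and entry mean $\pi$. Its law and an amplitude $\theta$ are as follows.

- In part (i), each row is a uniformly random coordinate vector, $\pi=1/n$, and $\theta=1$.
- In part (ii), the entries are independent Bernoulli variables, $\pi=k^{3\gamma-1}$, and $\theta=1/(\pi\kappa\sqrt k)$.

Define
$$\Delta=\lceil2N\pi\rceil,\qquad\rho=\theta\kappa\Delta/s,\qquad L_t=\sum_{u\in K}B_{tu}.$$
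In both parts, $N\pi\ge k^{\bar a-1}$. With high probability, every column sum of $B$ is therefore at most $\Delta$. The reduction aborts the run otherwise.

Send each mark at vertex $u$, independently, to at most one row. Each row $t$ with $B_{tu}=1$ is chosen with probability $1/\Delta$, and the mark is discarded with the remaining probability. Let $\Pi_{ti}$ be the sum of the signs of the marks of coordinate $i$ sent to row $t$.

By Poisson splitting, the $\Pi_{ti}$ are independent given $B$. Their laws are:

- $\mathrm{Poi}(sL_t/(\kappa\Delta))$ if $i\in S$;
- the difference of two independent $\mathrm{Poi}(s_0\|B_t\|_1/(2n\Delta))$ variables if $i\notin S$.

The law of row $t$ depends only on $B_t$. Removing the restriction on column sums changes the joint law by $o(1)$ in total variation and makes the pairs $(B_t,\Pi_t)$ i.i.d. In the moment calculations below, expectations refer to this unrestricted law.

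The parameters have the following orders. In part (i),
$$\rho\asymp k^{\bar a-1/2},\qquad\pi\kappa(\rho\theta)^{p/2}\asymp k^{p(\bar a-1/2)/2-1/2-\gamma}.$$
In part (ii),
$$\rho\asymp k^{\bar a-1/2+\gamma},\qquad\pi\kappa(\rho\theta)^{p/2}\asymp k^{\bar a(2+p)/4-1+\gamma(2-p/2)}.$$
We have $\bar a<1/2+1/p<3/2$. Together with (10)–(11), this gives, in both parts and for large $k$,
$$\rho^2s_0\le1,\qquad\pi\kappa(\rho\theta)^{p/2}\le1,\qquad\rho\ln k=o(k^{b/2}).\tag{14}$$
The definitions also give
$$\Omega(k^{-\gamma})\le\theta\pi\kappa\sqrt k\le1.\tag{15}$$

**Lemma 3.** The vector $\xi_t=\rho\Pi_t-\theta L_t\mathbf 1_S$ has mean zero and satisfies $\mathbb E|\langle v,\xi_t\rangle|^p\le2$ whenever $\|v\|\le1$. Moreover, $\mathbb E\|\Pi_t\|_\infty^2=O(\ln^2k)$.

*Proof.* Given $B_t$, the coordinates of $\xi_t$ are independent and centered, by the choice of $\rho$. Their variances equal $\rho\theta L_t$ on $S$ and are at most $\rho^2s_0\le1$ elsewhere. Since $L_t$ is a nonnegative integer, Jensen's inequality and (14) give
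$$\mathbb E|\langle v,\xi_t\rangle|^p\le\mathbb E(1+\rho\theta L_t)^{p/2}\le1+(\rho\theta)^{p/2}\,\mathbb EL_t\le2.$$
Each $|\Pi_{ti}|$ is stochastically dominated by $\mathrm{Poi}(1)$. The last assertion follows from a union bound and $\ln d=O(\ln k)$. ∎

### B.4 The Hard Oracle

**Lemma 4.** The reduction can produce $X_1,\dots,X_N$ whose law is within total variation $o(1)$ of a mixture of i.i.d. laws. In each component, $S$ is fixed and satisfies the first two assertions of Lemma 2, and
$$\mathbb EX=\theta\pi\kappa\,\mathbf 1_S,\qquad\mathbb E\|X\|_\infty^p\le k^{bp/2},\qquad\mathbb E|\langle v,X\rangle|^p\le(\ln k)^p.$$
The last inequality holds for all $v\in\mathbb X$ in part (i), and for all $\|v\|\le1$ in part (ii).

*Proof for part (i).* Let $u_t$ be the vertex selected by $B_t$, and let $\bar\chi$ be the average row of $\chi$. Set
$$X_t=\bar\chi-\chi_{u_t}+\rho\Pi_t.$$
Given $S$ and $\chi$, these vectors are i.i.d. Write $\chi'=\chi-\mathbf 1_K\mathbf 1_S^\top$, with average row $\bar\chi'$. Then
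$$X_t=\pi\kappa\mathbf 1_S+(\bar\chi'-\chi'_{u_t})+\xi_t,$$
and the last two terms have mean zero.

The entries of $\chi'$ are independent, centered and bounded by one. Each $k\times k$ submatrix therefore has operator norm $O(\sqrt k+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $x^2=2k\ln d$, apply a union bound over supports, and use (2). With high probability,
$$\sup_{v\in\mathbb X}\frac1n\|\chi'v\|^2=O(\ln k).$$
Fix such a $\chi$. Centering can only reduce a second moment. Lemma 3 and (15) now give
$$\sup_{v\in\mathbb X}\big(\mathbb E|\langle v,X\rangle|^p\big)^{1/p}=O(\sqrt{\ln k}).$$
Finally, $\|X_t\|_\infty\le2+\rho\|\Pi_t\|_\infty$. The norm bound follows from Lemma 3 and (14).

*Proof for part (ii).* We first turn signs into Gaussians. Let $\nu=1/\ln k$, and let $\varphi$ be the standard normal density. Let $\varphi_+$ be the density of $\mathcal N(\nu,1)$ conditioned on $|x|\le1/(2\nu)$. On this interval, $\varphi(x-\nu)/\varphi(x)\le e^{1/2}$. Thus $\varphi_+\le2\varphi$ for large $k$, and $\varphi_-=2\varphi-\varphi_+$ is also a density.

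Replace each sign $\chi_{ui}=\pm1$ by an independent draw from $\varphi_\pm$. A uniform sign becomes exactly $\mathcal N(0,1)$. A fixed $+1$ becomes $\mathcal N(\nu,1)$ up to total variation $k^{-\omega(1)}$. Up to total error $o(1)$, we obtain independent columns
$$G_i\sim\mathcal N(\nu\mathbf 1_K\mathbb 1[i\in S],I_n).$$

Set $P=(\theta/\nu)(B-\pi\mathbf 1\mathbf 1^\top)$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\|B-\pi\mathbf 1\mathbf 1^\top\|_{\rm op}^2=O(N\pi\ln k)$ with high probability. Since $\theta^2N\pi\asymp k^{-\gamma}$, we have $\|P\|_{\rm op}\le1$ with high probability. Abort the run otherwise.

Using fresh standard Gaussian vectors $G_i'$, form the data matrix with columns
$$-PG_i+(I-PP^\top)^{1/2}G_i'+\rho(\Pi_{ti})_{t\le N}.$$
Given $B$ and $S$, its Gaussian part has independent entries of variance one and means $-\theta(L_t-\pi\kappa)\mathbb 1[i\in S]$. It is independent of $\Pi$. Up to total variation $o(1)$, the rows are therefore i.i.d. given $S$, with
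$$X_t=\theta\pi\kappa\mathbf 1_S+\Gamma_t+\xi_t,\qquad\Gamma_t\sim\mathcal N(0,I_d).$$
Lemma 3 and (15) bound every directional moment by a constant. Also, since $\theta\kappa\le\rho$,
$$\|X_t\|_\infty\le\|\Gamma_t\|_\infty+\rho+\rho\|\Pi_t\|_\infty.$$
The norm bound follows from Lemma 3 and (14). ∎

Put $\vartheta=N/(2T)$, which is at most $1/2$ because $\bar a<c$. At each query, return $-\vartheta^{-1/p}X/\ln k$ with probability $\vartheta$, using the next sample $X$, and return zero otherwise. With high probability, the $N$ samples suffice. Abort the run if they do not.

By Lemma 4, this simulates an oracle satisfying Assumption 1 with $\sigma_s=1$ and $d_{\rm eff}=k^b$. In part (ii), it also satisfies Assumption 2. Its objective is
$$f(x)=-\mu\langle\mathbf 1_S,x\rangle,\qquad\mu=\frac{\vartheta^{1-1/p}\theta\pi\kappa}{\ln k}.$$

### B.5 Detecting the Clique

Run the assumed algorithm on this oracle, with its polynomial time limit enforced. Since $k/4\le|S|\le k$, we have $f_\star=-\mu\sqrt{|S|}\le-\mu\sqrt k/2$. By (10) and (15),
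$$(k^a/T)^{1-1/p}=o(\mu\sqrt k).$$
Markov's inequality shows that, with high probability, the output satisfies
$$\sum_{i\in S}\hat x_i\ge\sqrt k/4.$$

Let $I=\{i:\hat x_i\ge1/(8\sqrt k)\}$. Since $\|\hat x\|\le1$, we have $|I|\le64k$. Coordinates in $S\setminus I$ contribute at most $\sqrt k/8$ to the sum. Cauchy–Schwarz therefore gives $|S\cap I|\ge k/64$.

Let $Y$ consist of the vertices of $W$ that lie in at least $r_0k/(128\kappa')$ labels of $I$. Counting incidences gives $|Y|\le2^{13}\kappa'$.

The labels of $S\cap I$ have at least $r_0k/64$ incidences, all in $K'$. At most $r_0k/128$ of them lie outside $Y$. By Lemma 2, each vertex carries at most $r_0k/\kappa'$ of them. Hence
$$|Y\cap K_0|\ge\kappa'/128\ge2^{-20}|Y|.\tag{16}$$

The test reports a clique if some run produces a set $Y$ with $|Y|\ge k^{1/3}$ and hyperedge density at least $1/2+2^{-20r-2}$.

With high probability, every vertex set of size at least $k^{1/3}$ in $\mathcal G_r(m)$ has density $1/2\pm k^{-1/10}$. This follows from Hoeffding's inequality and a union bound. On this event, the test cannot accept a null instance, whatever the algorithm returns.

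In the planted case, apply the same estimate to $Y$ and $Y\cap K_0$ before the clique is added. Both sets have size at least $k^{1/3}$ by (16). After planting, the density of $Y$ is at least
$$\frac12-o(1)+\left(\frac12-o(1)\right)\frac{\binom{|Y\cap K_0|}r}{\binom{|Y|}r}\ge\frac12+2^{-20r-2}.$$

The test runs in polynomial time, and both error probabilities tend to zero. This contradicts Conjecture 1 and proves Theorem 3 with $C=2r_0$. ∎
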